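# Tight Quasi-Polynomial Bounds on Computation in Iterated CVaR Reinforcement Learning with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated CVaR reinforcement learning (RL) in linear mixture MDPs has regret polynomial in the horizon $H$ when the risk level $\alpha$ is close to one. We show that this regret cannot be attained in time polynomial in $H$ and independent of the state space. The obstruction appears with feature dimension one, a known parameter, a single binary decision, and access to an exact risk-neutral planner. At $\alpha=1-1/H$, evaluating one policy to unit accuracy takes $H^{(1+o(1))\ln H/\ln\ln H}$ feature queries, and we prove both the lower and the upper bound. For every $\alpha\in(0,1)$, we determine the logarithm of the query complexity up to absolute constants, at the accuracies relevant to regret minimization. We also obtain matching bounds for learning with an unknown parameter.

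## 1 Introduction

Risk-sensitive RL asks an agent to protect itself against bad outcomes. The Iterated Conditional Value-at-Risk (CVaR) objective [2] does this by averaging, at every step, over the worst $\alpha$-fraction of next states. Chen, Du, Hu, Wang, Wu and Huang [1] brought this objective to large state spaces. In a $d$-dimensional linear mixture MDP, their algorithm ICVaR-L has regret

$$\widetilde O\Big(\sqrt{\alpha^{-(H+1)}(d^2H^4+dH^6)K}\Big)\tag{1}$$

over $K$ episodes. They also state a running time that does not depend on the number of states:

$$O\big(d^2|\mathcal N_\varepsilon||\mathcal A|H^2K^2\big),\qquad |\mathcal N_\varepsilon|\le 1+\sqrt{K/(\alpha^{H-3}d^2)}.\tag{2}$$

At $\alpha=1-1/H$ the factor $\alpha^{-H}$ is bounded, and both expressions are polynomial.

We ask how far such a computational guarantee can go. Searching over action sequences is already expensive without risk [7]. To isolate the cost of risk, we consider choosing from a short list of policies. For the mean or the static CVaR of the return, rollouts solve this task in polynomial time. We prove that for Iterated CVaR no polynomial-time method exists, and we find the true cost.

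There are two difficulties.

(i) The hard instances of [1, 2] hide a rare trajectory. When $\alpha=1-1/H$, Iterated CVaR increases the weight of a trajectory by at most a constant factor, so rare trajectories hardly matter. We instead hide information in *how good outcomes are grouped among sibling states*, and we do so recursively.

(ii) A matching algorithm must use far fewer than $H$ levels of nested sampling. It can afford a factor of about $1/(1-\alpha)$ per level, whereas a direct multilevel estimate of a tail mean pays the square of this factor.

Our contributions are as follows.

- **A lower bound (Theorem 1).** At $\alpha=1-1/H$, every polynomial-time algorithm suffers regret $\Omega(HK)$ over polynomially many episodes, even with $d=1$, one binary decision and a risk-neutral planner. In particular, no algorithm satisfies both (1) and (2).
- **A matching evaluation algorithm (Theorems 2 and 3).** We characterize the number of queries needed to evaluate a policy. The table gives three cases at unit accuracy, as $H\to\infty$.
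- **A matching learning algorithm (Theorem 4 and Corollary 1).** The same exponent governs the cost of achieving low regret when the transition parameter is unknown.

| Risk level $\alpha$ | Factor $\alpha^{-H}$ in (1) | Queries necessary and sufficient |
|---|---|---|
| $1-H^{-1-c}$, with $c>0$ fixed | $1+o(1)$ | $H^{\Theta(1+1/c)}$ |
| $1-1/H$ | $e+o(1)$ | $H^{(1+o(1))\ln H/\ln\ln H}$ |
| $H^{-1/H}$ | $H$ | $H^{\Theta(\ln H)}$ |

## 2 Related Works

**Iterated CVaR RL.** The lower bounds of [1, 2] are statistical and are polynomial in $H$ when $\alpha^{-H}$ is. The generative-model bounds of [4, 5] scale with the number of states. Pariente and Indelman [6] avoid that dependence by nested sampling at every step, which builds a tree of size exponential in the horizon. We know of no earlier superpolynomial lower bound for Iterated CVaR evaluation when $\alpha^{-H}$ is bounded.

**Hardness of Planning.** The query lower bounds of [7, 8] and the computational–statistical gap of [9] concern optimization over sequences of actions. In our instances, actions have no effect after the first step. Our composition argument uses the simulation idea behind the conflict complexity of Gavinsky, Lee, Santha and Sanyal [16]: inspect a hidden bit only when two coupled conditional laws disagree.

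**Nested Simulation.** Multilevel Monte Carlo [10] gives good dependence on the accuracy for a fixed number of nested expectations [11, 12]. Chen and Goldberg [15] trade nesting depth for accuracy in optimal stopping. Our evaluation algorithm follows the multilevel Picard method [13, 14, 20]. The additional ingredient is a localized multilevel estimator of a tail mean, which is needed for the sharp exponent. Our learning algorithm combines the regression targets of Zhang, Zhou and Gu [17] with the change of measure in [1, 2].

## 3 Preliminaries

### 3.1 Episodic MDPs and Iterated CVaR

An MDP has finite state and action sets $\mathcal S,\mathcal A$, horizon $H$, kernels $\mathbb P_h$ and known rewards $r_h(s,a)\in[0,1]$. No bound is placed on $|\mathcal S|$. For $\alpha\in(0,1)$, let

$$\operatorname{CVaR}^\alpha(X)=\sup_x\{x-\alpha^{-1}\mathbb E(x-X)^+\}.$$

The value of a deterministic Markov policy $\pi$ is defined by $V^\pi_{H+1}=0$ and

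$$V_h^\pi(s)=r_h(s,\pi_h(s))+\operatorname{CVaR}^\alpha_{s'\sim\mathbb P_h(\cdot\mid s,\pi_h(s))}\big(V^\pi_{h+1}(s')\big).$$

If episode $k$ starts at $s_{k,1}$ and uses policy $\pi^k$, the regret against a policy set $\Pi$ is

$$\sum_{k=1}^K\Big(\max_{\pi\in\Pi}V_1^\pi(s_{k,1})-V_1^{\pi^k}(s_{k,1})\Big).$$

This is the usual regret when $\Pi$ contains an optimal policy, as it will in our lower bound. Throughout,

$$\eta=1-\alpha,\qquad\gamma=\eta/\alpha,\qquad\lambda=H\ln(1/\alpha).$$

### 3.2 Linear Function Approximation and Queries

**Assumption 1** ([1, 3]). We have $\mathbb P_h(s'\mid s,a)=\langle\theta_h,\phi(s',s,a)\rangle$ with $\|\theta_h\|_2\le\sqrt d$. For every $f:\mathcal S\to[0,1]$, the vector $\psi_f(s,a)=\sum_{s'}\phi(s',s,a)f(s')$ has norm at most one.

A **feature query** names $(s,a)$ and returns the entire row $\phi(\cdot,s,a)$. One query gives $\psi_f(s,a)$ for every $f$ that the algorithm can specify from what it has already read. An algorithm that accesses $\phi$ through a table or a subroutine takes at least as much time as it makes queries. We do not allow unit-cost integration of a function whose definition involves unread rows, since that would place the whole dynamic program inside one call.

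In Theorem 1 we also allow **planner queries**. Such a query names $(h,s)$ and an arbitrary reward function $\tilde r$. It returns the exact optimal risk-neutral action values at $(h,s)$ for $\tilde r$.

**Definition 1.** Let $\mathsf Q(H,\alpha,\varepsilon)$ be the least $q$ with the following property. Some randomized algorithm, given $\pi$, $s_1$ and the parameters $\theta_h$, makes at most $q$ feature queries on every instance, and estimates $V_1^\pi(s_1)$ within $\varepsilon$ with probability at least $3/4$.

## 4 Query Complexity of ICVaR-RL with Function Approximation

### 4.1 Lower Bound

**Theorem 1.** Let $\eta\le1/32$. Let $n\ge1$ be an integer and $L\ge4$ an even integer with $\eta L\le1$ and $(n+2)L\le H/2$. Put

$$\Delta=\lfloor H/2\rfloor\,(\eta L/128)^{n+1}.$$

There is a family of MDPs satisfying Assumption 1, with $d=1$, $\theta_h=1$, and two actions that matter only at the first step, for which the following hold. Both feature and planner queries are allowed.

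(a) Estimating the value of a given policy with error less than $\Delta/2$, with probability $3/4$, takes at least $\frac14(4\eta)^{-n}$ queries.

(b) If an algorithm plays $K$ episodes and makes at most $q$ queries, where $K+q\le\frac14(4\eta)^{-n}$, then its expected regret is at least $K\Delta/8$ on some member of the family.

The proof is in Appendix B. At each step, CVaR discards the best $\eta$-fraction of next states. If good successors are spread evenly, all of them are discarded. If they occur in clusters, some survive. A single path has the same law in both cases, and telling the cases apart requires classifying about $1/\eta$ successors. We make each classification an instance of the same problem.

**Comparison to ICVaR-L.** Take $\alpha=1-1/H$ and suppose $K+q\le H^c$ for a constant $c$. Choose $n=\lfloor c\rfloor+1$ and the largest admissible $L$. For large $H$, Theorem 1 gives regret $\Omega_c(HK)$. At $K=H^6$, however, (1) is $\widetilde O(K)$ and (2) is polynomial in $H$. So the two guarantees are incompatible.

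This does not contradict the regret bound (1) alone. The running-time argument in [1, Appendix E] treats the optimistic value function as having at most $KH$ nonzero entries, while optimism also requires its values at unvisited states. Theorem 1 shows that no other implementation can repair this step.

### 4.2 Upper Bound

Fix $\pi$ and drop it from the notation. Let $U_\tau(X)$ be the mean of the highest $\tau$-fraction of $X$. Let $\bar V_h$ be the risk-neutral value, and define

$$D_h(s)=U_\eta(V_{h+1}(s'))-U_1(V_{h+1}(s'))\in[0,H],\qquad s'\sim\mathbb P_h(\cdot\mid s,\pi_h(s)).$$

Since $\mathbb EX=\alpha\operatorname{CVaR}^\alpha(X)+\eta U_\eta(X)$, unrolling the Bellman equation gives

$$V_h(s)=\bar V_h(s)-\gamma\sum_{t=h}^H\mathbb E[D_t(s_t)\mid s_h=s].\tag{3}$$

For a parameter $M\ge2$, set

$$w_h=H(1+36\gamma M)^{H+1-h},\qquad S_h=\sum_{t=h}^Hw_{t+1},\qquad\tilde f(t,s)=\frac{D_t(s)}{6w_{t+1}}.$$

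Algorithm 1 estimates $V_h(s)$ within $w_hM^{-j}$. Its subroutine Tail, defined in Appendix C.1, estimates a tail mean from approximations at several accuracies.

> **Algorithm 1: Value$_j(h,s)$**
>
> 1. If $j=0$ or $h=H+1$, return $0$.
> 2. Let $\hat v$ be the mean return of $\lceil10M^{2j}\rceil$ rollouts from $(h,s)$.
> 3. For $1\le i<j$, define a level-$i$ routine for $\tilde f(t,\cdot)$ as follows. Run Tail at $\tau=\eta$ and at $\tau=1$ on the routines Value$_{i'}(t+1,\cdot)/w_{t+1}$, $i'\le i$. Divide the difference by $6$.
> 4. Let $T\in\{h,\dots,H\}$ have law $\Pr(T=t)=w_{t+1}/S_h$, and let $s_T$ come from an independent rollout. Estimate $\mathbb E\tilde f(T,s_T)$ by Tail at $\tau=1$, using the routines of Line 3. Call the result $\hat\mu$, with $\hat\mu=0$ if $j=1$.
> 5. Return $\hat v-6\gamma S_h\hat\mu$.

**Theorem 2.** Let $\alpha\in(0,1)$, $0<\varepsilon<H$, $M\ge2$ and

$$n=\left\lceil\frac{\ln(H/\varepsilon)+36M\lambda}{\ln M}\right\rceil .$$

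Then Value$_n(1,s_1)$ is within $\varepsilon$ of $V_1^\pi(s_1)$ with probability at least $3/4$. For an absolute constant $C$, it samples at most

$$H\left(\frac{CM^{10}\ln(e/\eta)}{\eta}\right)^n$$

transitions.

The proof is in Appendix C. Each sampled transition costs one feature query, and a simulator would serve equally well.

### 4.3 Matching Bounds

Define

$$\Phi(B)=B\left(1+\frac{\ln(1/\eta)}{\ln(2+B/\lambda)}\right).$$

**Theorem 3.** There is an absolute constant $B_0$ such that the following holds. Let $H\ge4$, $\alpha\in(0,1)$ and $B=\ln(H/\varepsilon)\ge\max\{\lambda,\ln H,B_0\}$. Then

$$\ln\mathsf Q(H,\alpha,\varepsilon)=\Theta(\Phi(B)),$$

with absolute constants. If in addition $B/\lambda\to\infty$ and $\ln(1/\eta)/\ln(B/\lambda)\to\infty$, then

$$\ln\mathsf Q(H,\alpha,\varepsilon)=(1+o(1))\,\Phi(B).$$

The proof is in Appendix D. Taking $\varepsilon=1$ gives the table in Section 1. The accuracy $\varepsilon=dH\sqrt{\alpha^{H-3}/K}$ used by ICVaR-L satisfies the hypothesis once $K\ge e^{2B_0}d^2H^2\alpha^{-(H+3)}$.

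## 5 ICVaR-RL with an Unknown Parameter

Learning the parameter adds only polynomially many evaluations.

**Theorem 4.** Under Assumption 1, let $\Pi$ be a finite set of policies and $K\ge2$. There is an algorithm with expected regret

$$O\Big(dH^3\ln(HK)\sqrt{\alpha^{-(H+1)}K}\Big)$$

against $\Pi$. It makes $KH$ feature queries for regression. In addition, it runs $O(K|\Pi|\ln(K|\Pi|))$ sampling-based evaluations at accuracy $H/\sqrt K$, using one query per sampled transition.

**Corollary 1.** There is an absolute constant $C$ such that the following holds for $H\ge4$ and $K\ge(dH\alpha^{-H})^C$. Let $q^*$ be the least number of feature queries with which an algorithm can guarantee expected regret at most $K^{2/3}$ against any two given policies, under Assumption 1. Then

$$\ln(K+q^*)=\Theta(\Phi(\ln K)).$$

Both proofs are in Appendix E. For fixed $\alpha$, large $H$ and $K=\lceil(dH\alpha^{-H})^C\rceil$ with $d$ fixed, the cost is $K^{\Theta(\ln(e/\eta))}$. The exponent of $K$ in (2) is bounded by an absolute constant there. Hence (1) and (2) are also incompatible for every fixed $\alpha<1$ sufficiently close to one.

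## 6 Conclusion and Future Works

Risk aversion that costs only a constant factor in regret can make the comparison of two policies superpolynomially expensive. We determined this cost and showed that a risk-neutral planner does not remove it.

Our results have three limits. The bounds are not shown to match at coarse accuracies outside the hypothesis of Theorem 3, in particular for $\varepsilon>H\alpha^H$. The lower bound concerns table or subroutine access to the features, so hardness for features given by a small explicit circuit remains open. Finally, Theorem 4 counts queries and does not bound the arithmetic performed on each row.

## Appendix A: Notations

We write $Pf=\sum_sP(s)f(s)$ and use two standard facts (see [19]).

First, $\operatorname{CVaR}^\alpha_P(f)$ is the mean of the lowest $\alpha$-fraction of $f$. Equivalently, it is the minimum of $P'f$ over probability vectors $P'\le P/\alpha$. It is monotone, positively homogeneous and translation equivariant. If $f\in[0,R]$, the supremum in its definition can be restricted to $[0,R]$.

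Second, for $X\in[0,1]$ and $\tau\in(0,1]$,

$$U_\tau(X)=\min_x\{x+\tau^{-1}\mathbb E(X-x)^+\}.$$

The minimum is attained at some $x^*\in[0,1]$ with $\Pr(X>x^*)\le\tau$.

## Appendix B: Proof of Theorem 1: Query and Regret Lower Bounds

We define a random instance with a hidden bit $Y$. Lemma 1 shows that $Y$ determines the better action, and Lemma 2 shows that $Y$ is hard to find.

### B.1 The Hard Instance

Put $\kappa=\eta L/128$ and $G=\lfloor H/2\rfloor$, so that $\Delta=G\kappa^{n+1}$.

There are three absorbing states, *good*, *bad* and *safe*. During the last $G$ steps their rewards are $1$, $0$ and $\kappa^{n+1}/2$, respectively. All other rewards are zero.

At the initial state, one action leads to *safe* and has value $\Delta/2$. The other, called *risky*, leads to the root of a complete $m$-ary tree of depth $nL$. We choose $m$ below. Each inner node moves to a uniformly random child.

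**Leaf gadgets.** Each leaf $z=z_0$ has a bit $y(z)$ and its own additional states: a spine $z_1,\dots,z_{L+1}$, an early lane $e_1,\dots,e_{L+1}$, and a late lane $l_2,\dots,l_{L+1}$. Let $p=(1-\alpha^L)/(2-\alpha^L)$.

- State $z_0$ moves to $e_1$ with probability $p$, and otherwise to $z_1$.
- For $1\le i\le L$, state $z_i$ moves to $l_{i+1}$ with probability $\eta$, and otherwise to $z_{i+1}$.
- Both lanes advance deterministically, and $z_{L+1}$ moves to *bad*.
- If $y(z)=1$, then $e_{L+1}$ moves to *good* and $l_{L+1}$ to *bad*. If $y(z)=0$, these two destinations are exchanged.

The late lane is entered with probability $(1-p)(1-\alpha^L)=p$. So either value of the bit sends mass $p$ to *good*, at the same time.

Absorption occurs by step $(n+1)L+4\le H/2$, before any reward is paid. The kernel does not depend on $h$. Taking $\phi$ equal to this kernel and $\theta_h=1$ satisfies Assumption 1.

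**Distribution of the bits.** Call the nodes at depths $0,L,\dots,nL$ *checkpoints*. The *block* of a non-leaf checkpoint $u$ is the subtree of depth $L$ rooted at $u$. Each checkpoint has a type in $\{0,1\}$, and the root has type $Y$.

Given the type of $u$, assign independent rates $\xi_w$ to the inner nodes $w$ of its block:

- If $u$ has type $0$, then $\xi_w=\eta/2$.
- If $u$ has type $1$, then $\xi_w=4\eta$ with probability $1/8$, and $\xi_w=0$ otherwise. Nodes with rate $4\eta$ are called *active*.

Given the rates, mark each edge out of $w$ independently with probability $\xi_w$. A checkpoint at the bottom of the block has type $1$ exactly when its path from $u$ contains a marked edge. Different blocks use independent randomness. The bit $y(z)$ is the type of leaf $z$. Write $\Pr_y$ for the law when $Y=y$.

Let $\mathcal R$ be the event that all of the following hold.

1. At each inner node of a type-$0$ block, at most an $\eta$-fraction of the outgoing edges are marked.
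2. At each active node, at least a $2\eta$-fraction of the outgoing edges are marked.
3. In a type-$1$ block, each node at least two levels above the bottom has at least a $1/16$-fraction of active children.

There are at most $m^{nL}$ inner nodes. By Hoeffding's inequality, $\Pr_y(\mathcal R^c)\le2m^{nL}e^{-m\eta^2/2}$. Choose $m$, polynomial in $H$ and $1/\eta$, to make this at most $1/20$. States then have names of $O(H\ln(H/\eta))$ bits.

### B.2 The Value Gap

Let $v$ denote the value of a state in the tree or in a gadget, divided by $G$.

**Lemma 1.** On $\mathcal R$, a checkpoint at height $jL$ above the leaves has $v=0$ if its type is $0$, and $v\ge\kappa^{j+1}$ if its type is $1$.

*Proof.* We use induction on $j$.

*Leaves.* If $y(z)=0$, each of $z_L,\dots,z_1$ in turn has mass $\alpha$ on a successor of value zero. Also $v(e_1)=0$. Hence $v(z)=0$.

If $y(z)=1$, then $v(e_1)=1$ and $v(z_1)=0$, so $v(z)=(p-\eta)^+/\alpha$. From $1-\alpha^L\ge\eta L/(1+\eta L)$ we get $p\ge\eta L/(1+2\eta L)\ge\eta L/3$. Since $L\ge4$, this gives $v(z)\ge\eta L/12\ge\kappa$.

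Now let $j\ge1$ and consider the block of a checkpoint $u$. Call a node *clean* if its path from $u$ has no marked edge.

*Type 0.* Clean bottom nodes have value zero by induction. At least an $\alpha$-fraction of the children of a clean inner node are clean. So all clean nodes, including $u$, have value zero.

*Type 1.* Define the deficit $\delta(w)=(1-v(w)/\kappa^j)^+$. If $w$ is not clean, all its descendants at the bottom of the block have type $1$, so $\delta(w)=0$.

By monotonicity, $\delta(w)$ is at most the mean of the highest $\alpha$-fraction of its children's deficits. Suppose all children have deficit at most $x$, and a fraction at least $\varphi\ge\eta$ have deficit at most $x-b$, where $b\ge0$. Only mass $\eta$ is discarded, so

$$\delta(w)\le x-(\varphi-\eta)b.\tag{4}$$

Let $x_\ell$ be the largest deficit at height $\ell$ in the block. Then $x_0\le1$ and $x_{\ell+1}\le x_\ell$.

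By property 2 and (4) with $b=x_\ell$, an active node at height $\ell+1$ has deficit at most $x_\ell-\eta x_\ell$. By property 3 and (4) with $b=\eta x_\ell$,

$$x_{\ell+2}\le x_\ell-(1/16-\eta)\eta x_\ell\le(1-\eta/32)x_\ell.$$

Therefore $\delta(u)\le e^{-\eta L/64}\le1-\eta L/128=1-\kappa$, which gives $v(u)\ge\kappa^{j+1}$. ∎

### B.3 Indistinguishability

**Lemma 2.** Suppose a randomized algorithm adaptively reads a bounded number of leaf bits. Let $\bar q$ be its expected number of reads under $\Pr_0$. Every event $E$ determined by its output satisfies

$$|\Pr\nolimits_1(E)-\Pr\nolimits_0(E)|\le(4\eta)^n\bar q.$$

*Proof.* We use induction on $n\ge0$. For $n=0$ the only bit is $Y$. The two runs coincide until the first read, and a read occurs with probability at most $\bar q$.

For $n\ge1$, we simulate the given algorithm by one that reads only the types at depth $(n-1)L$. These types have the law of the leaf bits in the construction with $n-1$ layers of blocks.

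Consider an inner node of a bottom block. Let $\omega$ record the statuses, marked or unmarked, assigned so far to its outgoing edges. Let $p_y(\omega)$ be the conditional probability that another outgoing edge is marked, if the block has type $y$. Every record has positive probability under both types, and

$$p_0(\omega)=\eta/2,\qquad0\le p_1(\omega)\le4\eta,\qquad p_1(\varnothing)=\eta/2.\tag{5}$$

Suppose the given algorithm requests $y(z)$, and let $u$ be the checkpoint above $z$. The simulator goes down the whole path from $u$ to $z$. For each unassigned edge, it draws a fresh uniform $\zeta\in[0,1]$ and marks the edge if $\zeta<p_y(\omega)$, where $y$ is the type of $u$. It reads this type only when $\zeta$ lies between $p_0(\omega)$ and $p_1(\omega)$, because otherwise both types give the same result. It then reports whether the path contains a marked edge.

Given the types at depth $(n-1)L$, the marks at different nodes are independent, and the simulator samples each mark from its correct conditional law. So the simulated run has exactly the law of the original run.

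Before each request, the assigned edges of a block form a union of complete paths from its root. Thus, among the unassigned edges on the requested path, only the first can leave a node with a nonempty record. By (5), the later edges never cause a read, and the first causes one with conditional probability at most $4\eta$.

The simulator therefore makes a bounded number of reads, with expectation at most $4\eta\bar q$ under $\Pr_0$. The induction hypothesis completes the proof. ∎

### B.4 Conclusion of the Proof

Each operation available to the algorithm can be simulated by reading at most one leaf bit.

- A feature row depends on at most one bit.
- An episode passes through at most one gadget.
- A planner query at a state in a gadget depends only on that gadget's bit. From any other state, given the first action, the law of the state at each later time does not depend on the bits, because the two lanes of each gadget carry equal mass. Later actions do not affect transitions, so these laws determine the risk-neutral action values for every $\tilde r$.

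By Lemma 1, on $\mathcal R$ the risky action has value $0$ if $Y=0$, and at least $\Delta$ if $Y=1$.

For (a), compare the estimated value of the risky action with $\Delta/2$. This test identifies $Y$ with error probability at most $1/4+1/20$ under each law. By Lemma 2, the number of queries $q$ satisfies $(4\eta)^nq\ge2/5$.

For (b), let $E_k$ be the event that episode $k$ uses the risky action. Lemma 2 gives $\Pr_0(E_k)+\Pr_1(E_k^c)\ge3/4$. For uniform $Y$, the expected regret in episode $k$ is therefore at least

$$\frac\Delta2\cdot\frac12\left(\frac34-\frac2{20}\right)\ge\frac\Delta8.$$

Sum over $k$, and choose an instance whose expected regret is at least the average. ∎

## Appendix C: Proof of Theorem 2: Upper Bound for Algorithm 1

A *level-$i$ routine* for a function $f$ with values in $[0,1]$ is a randomized procedure that, on every input $x$, returns $f(x)$ within $M^{-i}$ with probability at least $3/4$. All calls use fresh randomness. Cost means the worst-case number of sampled transitions.

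### C.1 Estimating a Tail Mean

**Lemma 3.** Let $\tau\in(0,1]$, $j\ge1$ and $\Gamma\ge2M^5$. Suppose $X$ can be drawn at cost at most $c$, and $f$ has level-$i$ routines of cost at most $c\Gamma^i$ for $1\le i\le j$. Then a procedure Tail estimates $U_\tau(f(X))$ within $3M^{-j}$ with probability at least $9/10$. Its cost is at most

$$C_1M^5\tau^{-1}\ln(e/\tau)\,c\Gamma^j,$$

where $C_1\ge1$ is an absolute constant.

*Proof.* **The procedure.** For $1\le i\le j$, write $k=j+1-i$. Set

$$N_i=\lceil C_0M^{4k}/\tau\rceil,\qquad N_0=\lfloor1/(30\tau)\rfloor,\qquad C_0=30\cdot240^2.$$

To compute $f_i(x)$, take the median of $R_i$ runs of the level-$i$ routine, subtract $M^{-i}$, and take the positive part. With $R_i=O(\ln(2^kN_i))$, each call satisfies

$$f(x)-2M^{-i}\le f_i(x)\le f(x)\tag{6}$$

except with probability $2^{-k}/(60N_i)$. Put $f_0=0$, which also satisfies (6).

Draw a pilot sample $X_1,\dots,X_{N_0}$ and set $\hat x=2M^{-j}+\max_uf_j(X_u)$, where an empty maximum is zero. With fresh independent samples $X_{iu}$, define

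$$\widehat F(x)=x+\frac1\tau\sum_{i=1}^j\frac1{N_i}\sum_{u=1}^{N_i}\Big[(f_i(X_{iu})-x)^+-(f_{i-1}(X_{iu})-x)^+\Big].$$

Return the minimum of this piecewise linear function over $x\ge\hat x$.

There are at most $2N_i$ calls to $f_i$. So all calls satisfy (6) except with probability $1/30$. For the analysis, replace each output that violates (6) by the exact value of $f$. This changes the result with probability at most $1/30$, and (6) now always holds.

**Localization and bias.** Write $U=U_\tau(f(X))$ and

$$F(x)=x+\tau^{-1}\mathbb E(f(X)-x)^+,\qquad F_j(x)=x+\tau^{-1}\mathbb E(f_j(X)-x)^+.$$

By telescoping, $\mathbb E\widehat F(x)=F_j(x)$ for each $x\ge0$. Let $x^*$ be the minimizer of $F$ from Appendix A. Except with probability $N_0\tau\le1/30$, we have $\hat x\le x^*+2M^{-j}$.

By (6), $F(x+2M^{-j})-2M^{-j}\le F_j(x)\le F(x)$. The slope of $F$ is at most one. So on the preceding event,

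$$\Big|\inf_{x\ge\hat x}F_j(x)-U\Big|\le2M^{-j}.\tag{7}$$

Also, $\hat x\ge\max_uf(X_u)$. For a fresh $X$, exchangeability gives

$$\Pr(f(X)>\hat x)\le\frac1{N_0+1}\le30\tau,\tag{8}$$

where the probability includes the pilot sample.

**Uniform deviation.** Fix $i$. For its $u$-th sample, put

$$W_u=f_i(X_{iu})-f_{i-1}(X_{iu}),\qquad Z_u=f_{i-1}(X_{iu})+\zeta_uW_u,$$

with independent uniform $\zeta_u\in[0,1]$. By (6), $|W_u|\le2M^{-(i-1)}$ and $Z_u\le f(X_{iu})$. The corresponding bracket in $\widehat F(x)$ equals $\mathbb E_{\zeta_u}[W_u\mathbf 1\{Z_u>x\}]$.

Let $A_i$ be the supremum over $x\ge\hat x$ of the absolute deviation of the $i$-th sample average from its mean. Jensen's inequality and symmetrization with independent signs $\sigma_u$ give

$$\mathbb EA_i\le\frac2{N_i}\,\mathbb E\sup_{x\ge\hat x}\Big|\sum_u\sigma_uW_u\mathbf 1\{Z_u>x\}\Big|.$$

Condition on everything except the signs, and order the indices with $Z_u>\hat x$ by decreasing $Z_u$. The sums above are partial sums in this order. Doob's $L^2$ inequality and (8) yield

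$$\mathbb EA_i\le\frac4{N_i}\,\mathbb E\Big(\sum_uW_u^2\mathbf 1\{Z_u>\hat x\}\Big)^{1/2}\le8M^{-(i-1)}\sqrt{\frac{30\tau}{N_i}}\le\frac{\tau M^{-j-k}}{30}.$$

Summing over $k\ge1$ gives $\mathbb E\sup_{x\ge\hat x}|\widehat F(x)-F_j(x)|\le M^{-j}/30$. By Markov's inequality, this supremum exceeds $M^{-j}$ with probability at most $1/30$. Together with (7), the error is at most $3M^{-j}$ except with total probability $1/10$.

**Cost.** We have $N_i=O(M^{4k}/\tau)$ and $R_i=O(M^k\ln(e/\tau))$. The total cost is therefore

$$O\big(\tau^{-1}\ln(e/\tau)\big)\sum_{k=1}^jM^{5k}c\,\Gamma^{j+1-k}.$$

Since $\Gamma\ge2M^5$, the sum is at most $2M^5c\Gamma^j$. ∎

### C.2 The Recursion

Let $\Gamma=CM^{10}\eta^{-1}\ln(e/\eta)$ with $C=2C_1^2+11$. We show by induction on $j$ that, for every $h$, Value$_j(h,\cdot)/w_h$ is a level-$j$ routine for $V_h/w_h$ with cost at most $H\Gamma^j$. This is clear for $j=0$ and for $h=H+1$.

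Assume the claim up to level $j$. Apply Lemma 3 to $V_{t+1}/w_{t+1}$, with $X$ the next state and $\tau\in\{\eta,1\}$. For $1\le i\le j$, the difference of the two estimates is within $6M^{-i}$ of $D_t/w_{t+1}$ with probability at least $4/5$. So Line 3 gives a level-$i$ routine for $\tilde f$ with cost at most $c'\Gamma^i$, where

$$c'=2C_1M^5\eta^{-1}\ln(e/\eta)H.$$

Drawing $(T,s_T)$ costs at most $H\le c'$. By Lemma 3 again, Line 4 of Value$_{j+1}$ has error at most $3M^{-j}$ with probability at least $9/10$, and cost at most $C_1M^5c'\Gamma^j$. For $j=0$, the estimate $0$ meets the same bounds.

Equation (3) reads $V_h(s)=\bar V_h(s)-6\gamma S_h\,\mathbb E\tilde f(T,s_T)$. Summing the geometric series gives $S_h\le w_h/(36\gamma M)$. So the error contributed by Line 4 is at most

$$18\gamma S_hM^{-j}\le\tfrac12w_hM^{-j-1}.$$

By Chebyshev's inequality, Line 2 has error at most $\frac12HM^{-j-1}\le\frac12w_hM^{-j-1}$ with probability at least $9/10$. The total cost is at most

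$$C_1M^5c'\Gamma^j+11HM^{2j+2}\le H\Gamma^{j+1}.$$

This completes the induction.

Finally, $1+\gamma=1/\alpha$, so Bernoulli's inequality gives $w_1\le H(1+\gamma)^{36MH}=He^{36M\lambda}$. The choice of $n$ ensures $w_1M^{-n}\le\varepsilon$. ∎

## Appendix D: Proof of Theorem 3: Matching Bounds

Put $\rho=B/\lambda\ge1$. By the *limiting regime* we mean $\rho\to\infty$ and $\ln(1/\eta)/\ln\rho\to\infty$. In that regime, $B=o(\Phi(B))$.

### D.1 Upper Bound

Suppose first that $\gamma H^2\le\varepsilon/2$. By (3), $|V_1-\bar V_1|\le\varepsilon/2$. Plain rollouts then suffice, at cost $O(H^3/\varepsilon^2)=e^{O(B)}$.

Otherwise $1/\eta=1+1/\gamma\le1+2e^{2B}$, and $\rho\le B/\eta=e^{O(B)}$. Apply Theorem 2 with $M=2+\rho/\ln(2+\rho)$. We have $M\lambda\le3B$ and $\ln M=\Theta(\ln(2+\rho))=O(B)$. Hence

$$\ln\mathsf Q\le O(B)+\frac{B+36M\lambda}{\ln M}\Big(\ln\frac1\eta+\ln\ln\frac e\eta\Big)=O(\Phi(B)).$$

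In the limiting regime, $M\lambda=o(B)$, $\ln M\sim\ln\rho$ and $\eta\to0$. The bound is then $(1+o(1))\Phi(B)$.

### D.2 Lower Bound

We first show that $\ln\mathsf Q=\Omega(B)$. Let the initial state move uniformly to one of $N=\lfloor H/(5\varepsilon)\rfloor$ states. Either all of them move to an absorbing state of reward one, or a single uniformly chosen one moves to an absorbing state of reward zero. All other rewards are zero.

Since CVaR is at most the mean, the two values differ by at least $(H-2)/N>2\varepsilon$. With $q$ queries, the exceptional row is found with probability at most $q/N$. Thus $\mathsf Q\ge N/2$. This proves the lower bound when $\ln(1/\eta)<100\ln(2+\rho)$.

Now assume

$$\ln(1/\eta)\ge100\ln(2+\rho).\tag{9}$$

Then $\eta\le1/32$ and $\lambda\le2\eta H$. So $1/\eta\le2H\rho/B\le H\rho$, and

$$B\ge\ln H\ge\ln(1/\eta)-\ln\rho\ge99\ln(2+\rho).\tag{10}$$

Let $L$ be the largest even integer that is at most $1/(8\eta\rho)$, and define $n$ by

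$$n+1=\left\lfloor\frac{B-2}{\ln(2048\rho)}\right\rfloor .$$

By (9), $L\ge4$ and $1/(16\rho)\le\eta L\le1$. By (10), $n\ge1$ and $n=\Omega(B/\ln(2+\rho))$. Also

$$(n+2)L\le\frac{B}{8\eta\rho}=\frac\lambda{8\eta}\le\frac H4.$$

So Theorem 1 applies, with

$$\Delta\ge\frac H3(2048\rho)^{-(n+1)}\ge\frac{e^2}3\,\varepsilon>2\varepsilon.\tag{11}$$

It gives $\ln\mathsf Q\ge n\ln\frac1{4\eta}-\ln4=\Omega(\Phi(B))$.

In the limiting regime, (10) shows that $B/\ln\rho\to\infty$. Hence $n\sim B/\ln\rho$, and the bound is $(1-o(1))\Phi(B)$. ∎

## Appendix E: Proofs of Theorem 4 and Corollary 1

### E.1 Algorithm and Concentration

For each step $h$, run ridge regression with initial Gram matrix $I$. Let $\Lambda_{k,h}$ and $\hat\theta_{k,h}$ be the Gram matrix and the estimate before episode $k$. Define

$$b_{k,h}(s,a)=\max_{f:\mathcal S\to[0,1]}\|\psi_f(s,a)\|_{\Lambda_{k,h}^{-1}}.$$

At the visited pair $(s_{k,h},a_{k,h})$, choose a maximizer $f$ before observing the next state. Add a sample with feature $\psi_f(s_{k,h},a_{k,h})$ and response $f(s_{k,h+1})$.

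The features have norm at most one, the responses lie in $[0,1]$, and $\|\theta_h\|_2\le\sqrt d$. Under these conditions, [18, Theorem 2 and Lemma 11] give two facts.

- For some $\beta=O(\sqrt{d\ln(HK)})$, with probability at least $1-1/K$ we have $\|\hat\theta_{k,h}-\theta_h\|_{\Lambda_{k,h}}\le\beta$ for all $k$ and $h$.
- For every $h$, always $\sum_kb_{k,h}(s_{k,h},a_{k,h})^2\le2d\ln(1+K)$.

Let $\widehat{\mathbb P}_{k,h}(\cdot\mid s,a)$ be a probability vector $P$ that minimizes $\max_{f:\mathcal S\to[0,1]}|Pf-\langle\hat\theta_{k,h},\psi_f(s,a)\rangle|$. Define the bonus

$$g_{k,h}=H\min\{1,\,2\beta b_{k,h}/\alpha\}.$$

One feature query determines both objects at $(s,a)$.

Let $\widehat V^\pi_{k,h}$ be the value of $\pi$ with kernels $\widehat{\mathbb P}_{k,h}$ and rewards $r_h+g_{k,h}$. For each $\pi\in\Pi$, estimate $\widehat V_{k,1}^\pi(s_{k,1})$ within $H(H+1)/\sqrt K$. To do so, divide the rewards by $H+1$ and evaluate at accuracy $H/\sqrt K$. Medians of $O(\ln(K|\Pi|))$ runs make all estimates accurate with probability at least $1-1/K$. Play the policy with the largest estimate.

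### E.2 Regret Summation

Work on the confidence event and the event that all estimates are accurate. The true kernel is a candidate in the minimization above. So $|\widehat{\mathbb P}_{k,h}f-\mathbb P_hf|\le2\beta b_{k,h}$ for every $f:\mathcal S\to[0,1]$. By the definition of CVaR, every $V:\mathcal S\to[0,R]$ then satisfies

$$\big|\operatorname{CVaR}^\alpha_{\widehat{\mathbb P}_{k,h}}(V)-\operatorname{CVaR}^\alpha_{\mathbb P_h}(V)\big|\le(R/H)\,g_{k,h}.\tag{12}$$

Backward induction with $R=H$ gives $\widehat V^\pi_{k,h}\ge V^\pi_h$. So the regret in episode $k$ is at most $(\widehat V^{\pi^k}_{k,1}-V_1^{\pi^k})(s_{k,1})+2H(H+1)/\sqrt K$.

Let $P'_h\le\mathbb P_h/\alpha$ attain the CVaR of $V^{\pi^k}_{h+1}$. Applying (12) with $R=H(H+1)$ gives

$$\widehat V^{\pi^k}_{k,h}-V^{\pi^k}_h\le(H+2)g_{k,h}+P'_h\big(\widehat V^{\pi^k}_{k,h+1}-V^{\pi^k}_{h+1}\big).$$

Under the kernels $P'$, the state law at step $h$ is at most $\alpha^{-(h-1)}$ times the true law. Unrolling and applying Cauchy–Schwarz, we get

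$$(\widehat V^{\pi^k}_{k,1}-V^{\pi^k}_1)(s_{k,1})\le(H+2)\sum_{h=1}^H\sqrt{\alpha^{-(h-1)}\,\mathbb E_k\big[g_{k,h}(s_{k,h},a_{k,h})^2\big]},$$

where $\mathbb E_k$ conditions on everything up to the choice of $\pi^k$.

The right side is nonnegative, so we may take its expectation without restricting to the two events. Their failure contributes at most $2H$ to the expected regret. Summing over $k$, and using Cauchy–Schwarz with the bound on $\sum_kb_{k,h}^2$, the expected regret is at most

$$H(H+2)\,\frac{2\beta H}{\alpha}\sqrt{2\alpha^{-(H-1)}Kd\ln(1+K)}+2H(H+1)\sqrt K+2H.$$

This proves Theorem 4. ∎

### E.3 Proof of Corollary 1

Multiplying the argument of $\Phi$ by a constant changes $\Phi$ by at most a constant factor. Take $C$ sufficiently large.

For the upper bound, the regret in Theorem 4 is then at most $K^{2/3}$. Its evaluations have $B=\frac12\ln K\ge\max\{\lambda,\ln H,B_0\}$. By Appendix D.1, each costs $e^{O(\Phi(\ln K))}$ queries.

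For the lower bound, put $\varepsilon=4K^{-1/3}$. Then $B=\ln(H/\varepsilon)=\Theta(\ln K)$ satisfies the hypothesis of Theorem 3. If (9) fails, then $\Phi(B)=O(\ln K)$ and there is nothing to prove.

If (9) holds, use the instance of Appendix D.2, padding its features with zeros to dimension $d$. By (11), $K\Delta/8>K^{2/3}$. Theorem 1(b) therefore forces

$$K+q^*>\tfrac14(4\eta)^{-n}=e^{\Omega(\Phi(\ln K))}.\qquad∎$$
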